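\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Rotating to One Sample: A Short Proof of the Inflation Property
of the Minimum Norm Interpolator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{freeman} showed that, in over-parameterized linear regression with
suitably anisotropic Gaussian covariates, multiplying the minimum $\ell_2$ norm
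interpolator by a constant greater than one lowers its generalization error by a
constant factor. We give a short, self-contained proof. Sign symmetry separates
the eigen-directions of the covariance. In each direction, a rotation of the
samples turns the interpolator into the solution of a single linear equation, and
the label noise behaves as one more direction, with eigenvalue zero. The two
bounds that the theorem needs then follow from the Cauchy--Schwarz inequality and
one scalar integral. The argument works for every sample size $n\ge4$, needs no
lower bound on the eigenvalues, and improves the constants.
\end{abstract}

\section{Introduction}
This paper concerns least squares regression with more features than samples.
The data are independent and identically distributed pairs $(x_k,y_k)$,
$1\le k\le n$, with
\begin{align*}
 x_k&\sim N(0,\Sigma),\qquad \Sigma\in\R^{d\times d},\qquad d>n+1,\\
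 y_k&=x_k^T\beta+\eps_k,\qquad \E{\eps_k\mid x_k}=0,\qquad
 \E{\eps_k^2\mid x_k}\le\sigma_{max}^2 .
\end{align*}
The minimum norm interpolator, and the generalization error of an estimator
$\theta$, are
\begin{equation}\label{equ:defs}
\begin{aligned}
 \theta_{MN}&:=\arg\min\{\norm\theta: x_k^T\theta=y_k\text{ for all }k\},\\
 G(\theta)&:=\E{(\theta-\beta)^T\Sigma(\theta-\beta)} .
\end{aligned}
\end{equation}
\citet{freeman} says that the \emph{Inflation Property} holds if
$G(c\theta_{MN})<G(\theta_{MN})$ for some $c>1$. The main theorem of that paper
(Theorem 2.12 there) gives conditions on $\Sigma$, $\beta$ and the noise under
which the gain is multiplicative: for some $c>1$, and some $\alpha<1$ that does
not depend on $n$ or $\Sigma$,
\[
 G(c\theta_{MN})\le\alpha\, G(\theta_{MN}).
\]

The original proof goes through the inverse Gram matrix $(XX^T)^{-1}$ of the
design $X$. It estimates the expected traces of the powers of this matrix by a
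recursion based on Stein's lemma. It then removes one or two features at a time
with the Sherman--Morrison formula, and expands separately the first moment of the
projection onto the data, its second moment, and the noise term.

Our proof estimates no random matrix inverse. It rests on two observations.
\begin{itemize}
\item Suppose that the label vector is a multiple of one column of $X$, written in
the eigenbasis of $\Sigma$. Rotate the samples so that only the first label is
non-zero. This changes neither the interpolator nor the law of the other columns.
The interpolator is now a multiple of the component of the first sample that is
orthogonal to the rest.
\item A vector of independent Gaussian labels can be viewed as the standardized
column of a feature with variance zero. The same formula therefore covers the
noise.
\end{itemize}

The results are as follows.
\begin{itemize}
\item We prove the multiplicative improvement for all $n\ge4$, with the constant
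$216$ in its hypothesis lowered to $10$ and without a lower bound on the
eigenvalues (Theorem \ref{thm:mult}).
\item The same two bounds give the additive improvement of \citet{freeman} in a
few lines (Theorem \ref{thm:add}).
\item The versions of \citet{freeman} differ in how they restrict the noise. An
example shows that the looser wordings are false, so we follow the stricter ones
(Prop.~\ref{prop:example}).
\end{itemize}

\subsection{Related Literature}
\citet{bartlett} and \citet{hastie} analyzed the risk of $\theta_{MN}$ for general
covariances. Directions of small variance act as an implicit ridge penalty, and
\citet{kobak} and \citet{tsigler} showed that it can pay to offset this with a
negative penalty. \citet{freeman} offsets it by rescaling instead. For more general
spectral filters, see \citet{zhao} and \citet{cheng}. We use none of these results.

The closest work in technique concerns the expected projection $\E{\Pi_X}$ onto the
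span of the data. \citet{dllm} approximate it through the component of one sample
orthogonal to the others, combined with the Hanson--Wright inequality. \citet{dr}
bound its smallest eigenvalue in the Gaussian case using rotation invariance and
rank-one updates, and its whole spectrum using concentration. Our lower bound on
$\E{\Pi_X}$ is a crude estimate of this known kind. The Inflation Property also
needs upper bounds on $\E{\Pi_X\Sigma\Pi_X}$ and on the noise term, and our
contribution is to read all three from one formula.

\citet{ranade} compute the best multiple of the interpolator in a deterministic
single-spike design, starting from the case of one sample. They also announce a
companion paper for the Gaussian single-spike law, which we have not seen. Lemma
\ref{lem:rotate} below says that, for a Gaussian design with any covariance, each
eigen-direction reduces exactly to a one-sample problem of their form, with a
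random spike amplitude and a random nuisance vector.

The individual devices are classical. Rotating by an orthogonal matrix that depends
on the data is the method of \citet{wijsman} for Hotelling's $T^2$, and \citet{lee}
use invariance under rotations of the samples to study the variance of
$\theta_{MN}$. Negative moments and ratios of quadratic forms are commonly computed
by integrating a Laplace transform \citep{cressie,magnus}. The sign symmetry and
the reduction to a quadratic in $c$ are retained from \citet{freeman}.

\section{Results}
We fix the notation, state the additive improvement, and then state the main
theorem.

\subsection{Definitions and Notation}
\begin{definition}[Setup]\label{def:setup}
The data are as in the Introduction, and $\theta_{MN}$ and $G$ are given by
Equ.~\ref{equ:defs}. The matrix $\Sigma$ is positive definite, with eigenvalues
$\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_1,\dots,v_d$. As in
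the theorems of \citet{freeman}, we normalize throughout by
\[
 \tr(\Sigma)=d,\qquad \beta^T\Sigma\beta=1 .
\]
The matrix $X\in\R^{n\times d}$ has rows $x_k^T$, and has rank $n$ almost surely.
We put $X^\dagger:=X^T(XX^T)^{-1}$, $\Pi_X:=X^\dagger X$ and
$\vec\eps:=(\eps_1,\dots,\eps_n)^T$, so that
$\theta_{MN}=\Pi_X\beta+X^\dagger\vec\eps$. Finally,
$c_{opt}:=\arg\min_c G(c\theta_{MN})$.
\end{definition}

\begin{definition}[Parameters]\label{def:param}
Let $\Lambda:=\diag(\E{\eps_1^2\mid x_1},\dots,\E{\eps_n^2\mid x_n})$, and
\[
 r(n):=\frac{\tr(\Sigma^2)}{\tr(\Sigma)^2},\qquad
 \sigma^2:=\frac{\E{\tr(\Sigma X^\dagger\Lambda (X^\dagger)^T)}}
 {\E{\tr(\Sigma X^\dagger (X^\dagger)^T)}}\le\sigma_{max}^2 .
\]
We abbreviate
\[
 \rho:=\frac nd\lambda_1,\qquad q:=\frac nd\beta^T\Sigma^2\beta,\qquad
 s:=\frac{n^2}{d^2}\beta^T\Sigma^3\beta,\qquad \nu:=(1+\sigma^2)\,n\,r(n).
\]
\end{definition}
The expectations that define $\sigma^2$ are finite under the hypotheses below, as
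the proof of Prop.~\ref{prop:moments} shows. One version of \citet{freeman} prints
the reciprocal in the definition of $r(n)$; the ratio above is the one used in its
proofs.

\subsection{Additive Improvement in Generalization Error}
\begin{theorem}[Additive Improvement]\label{thm:add}
Suppose that $n\ge4$, $\rho\le\frac1{32}$ and
\[
 q>(1+10\rho)(1+\sigma_{max}^2)\,n\,r(n).
\]
Then $c_{opt}>1$, and $G(c\theta_{MN})<G(\theta_{MN})$ for all
$c\in(1,2c_{opt}-1)$.
\end{theorem}
For large $n$ this is Theorem 2.8 of \citet{freeman}. One version of that theorem
omits the factor $1+10\rho$, and is then false by Prop.~\ref{prop:example}. That
version also asserts a converse, which the other version omits and which we do not
treat.

\subsection{Multiplicative Improvement}
\begin{assumption}\label{ass:mult}
For given constants $C_1,C_{noise}>0$:
\begin{enumerate}
\item $\rho\le\frac18$,
\item $s\le C_1q^2$,
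\item $\nu\le C_{noise}q^2$.
\end{enumerate}
\end{assumption}
Cauchy--Schwarz gives $q^2\le s$. Hence $C_1\ge1$, and the constants $\alpha$ below
lie in $(0,1)$.

\begin{theorem}[Multiplicative Improvement]\label{thm:mult}
Let Assumption \ref{ass:mult} hold, and put $K:=C_1+C_{noise}$. If $n\ge4$ and
$q\le\frac1{10K}$, then
\[
 c_{opt}\ge3\qquad\text{and}\qquad
 G(c_{opt}\theta_{MN})\le\alpha\,G(\theta_{MN}),\qquad
 \text{where }\alpha=1-\frac1{10K}.
\]
Along a sequence of problems with $q$ fixed and $(1+\sigma^2)r(n)=o(1/n)$, the
condition $q\le\frac1{15C_1}$ suffices for all large $n$, and one can take
$\alpha=1-\frac1{15C_1}$.
\end{theorem}

This contains Theorem 2.12 of \citet{freeman}. That theorem asks for
$q<\frac1{216K}$ (respectively $q<\frac1{216C_1}$), for $q$ to be constant in $n$,
for $\lambda_d\ge e^{-\sqrt n}/d$ and for $n$ to be large. It concludes that
$c_{opt}>1$ and that the inequality holds for some $\alpha<1$ depending only on
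$C_1$ and $C_{noise}$ (respectively on $C_1$).

The versions of that theorem differ in two places. One assumes $\rho\le\frac18$ and
writes the last clause with $r(n)=o(1/n)$. The other assumes $\rho\le\frac1{12}$
and writes $(1+\sigma^2)r(n)=o(1/n)$. We allow the larger range of $\rho$. The two
forms of the last clause agree when $\sigma^2$ is bounded. For unbounded
$\sigma^2$, the form without $1+\sigma^2$ is false by Prop.~\ref{prop:example}.

\section{Proof Sketch}
Put $a:=\E{\theta_{MN}^T\Sigma\beta}$ and
$b:=\E{\theta_{MN}^T\Sigma\theta_{MN}}$. Then $G(c\theta_{MN})=1-2ac+bc^2$. When
$0<b<\infty$, it follows that
\begin{equation}\label{equ:quad}
 c_{opt}=\frac ab,\qquad
 G(\theta_{MN})-G(c\theta_{MN})=b\,(c-1)(2c_{opt}-1-c).
\end{equation}
The gain at $c=c_{opt}$ is $(a-b)^2/b$. So we need only a lower bound on $a$ and an
upper bound on $b$.

Both $a$ and $b$ are weighted sums over the eigen-directions. The contribution of
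direction $i$ comes from the minimum norm interpolator $h_i$ of the $i$th
standardized feature, and Lemma \ref{lem:rotate} shows that
\[
 h_i=\sqrt Z\;\frac{\sqrt{\lambda_iZ}\,v_i+u}{\lambda_iZ+\norm u^2},
\]
where $Z\sim\chi_n^2$ and $u\perp v_i$ is a conditionally Gaussian vector
independent of $Z$. Informally, $Z\approx n$, the denominator is about $d$, and
$u^T\Sigma u$ is at most about $\tr(\Sigma^2)$. This suggests $a\gtrsim q$ and
$b\lesssim s+\nu\le Kq^2$, and so a gain of order $1/K$ when $Kq$ is small. The one
point that needs care is that $\norm u$ may be small, and Lemma \ref{lem:laplace}
deals with it.

\section{Proofs}
\subsection{A Result from Linear Algebra}
\begin{lemma}\label{lem:one}
Let $m_1,\dots,m_n\in\R^d$ be linearly independent, and let $Q$ be the orthogonal
projection onto $\{m_2,\dots,m_n\}^\perp$. The shortest $\theta$ with
$m_1^T\theta=y$ and $m_k^T\theta=0$ for all $k\ge2$ is $y\,Qm_1/\norm{Qm_1}^2$.
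\end{lemma}
\begin{proof}
The constraints say that $\theta=Q\theta$ and $(Qm_1)^T\theta=y$. The stated vector
is the shortest solution of the second equation, and it satisfies the first.
\end{proof}

\subsection{A Result from Probability Theory}
\begin{lemma}\label{lem:laplace}
Let $u\sim N(0,\Gamma)$, where $\norm\Gamma_2\le L$ and $\tr(\Gamma)\ge T>4L$. For
every $\kappa\ge0$ and every positive semi-definite $B$,
\[
 \E{\frac{\kappa+u^TBu}{\norm u^4}}\le\frac{\kappa+\tr(B\Gamma)}{(T-4L)^2}.
\]
\end{lemma}
\begin{proof}
Choose an orthonormal basis in which $\Gamma=\diag(\gamma_1,\dots,\gamma_d)$. For
$t\ge0$, integrating over each coordinate gives
\begin{align*}
 \E{(\kappa+u^TBu)\,e^{-t\norm u^2}}
 &=\Big(\kappa+\sum_j\frac{B_{jj}\gamma_j}{1+2t\gamma_j}\Big)
   \prod_j(1+2t\gamma_j)^{-1/2}\\
 &\le\big(\kappa+\tr(B\Gamma)\big)\,(1+2tL)^{-T/(2L)}.
\end{align*}
Here we used Bernoulli's inequality $(1+2tL)^{\gamma_j/L}\le1+2t\gamma_j$, which
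holds as $0\le\gamma_j\le L$. Now multiply by $t$ and integrate, using Tonelli's
theorem and
\[
 \int_0^\infty te^{-t\norm u^2}\,dt=\frac1{\norm u^4},\qquad
 \int_0^\infty t\,(1+2tL)^{-T/(2L)}\,dt=\frac1{(T-2L)(T-4L)}.\qedhere
\]
\end{proof}

\subsection{Preparatory Results}
An orthogonal change of coordinates in $\R^d$ affects none of our statements, so we
take $v_1,\dots,v_d$ to be the standard basis. The $i$th column of $X$ is then
$\sqrt{\lambda_i}\,z_i$, where $z_1,\dots,z_d$ are independent $N(0,I_n)$ vectors.
To include the noise, let $z_0$ be one more independent $N(0,I_n)$ vector, and put
$\lambda_0:=0$ and $v_0:=0$. For $0\le i\le d$, let
\[
 h_i:=X^\dagger z_i,
\]
which is the shortest solution of $X\theta=z_i$.

\begin{lemma}[Rotating to One Sample]\label{lem:rotate}
Fix $0\le i\le d$ and put $Z:=\norm{z_i}^2$. Almost surely,
\begin{equation}\label{equ:formula}
 h_i=\sqrt Z\;\frac{\sqrt{\lambda_iZ}\,v_i+u}{\lambda_iZ+\norm u^2},
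\end{equation}
where $u\perp v_i$, and $u\sim N(0,\Gamma)$ conditionally on a random matrix
$\Gamma$. The pair $(u,\Gamma)$ is independent of $Z$, and
\begin{equation}\label{equ:gamma}
 \norm\Gamma_2\le\lambda_1,\qquad d-n\lambda_1\le\tr(\Gamma)\le d,\qquad
 \tr(\Sigma\Gamma)\le\tr(\Sigma^2).
\end{equation}
\end{lemma}
\begin{proof}
Write $X=\sqrt{\lambda_i}\,z_iv_i^T+W$. The matrix $W$ is independent of $z_i$, and
its rows are independent $N(0,\Sigma_i)$ vectors, where
$\Sigma_i:=\Sigma-\lambda_iv_iv_i^T$. Let $O$ be the reflection of $\R^n$ that sends
$z_i$ to $(\sqrt Z,0,\dots,0)^T$. The columns of $W$ are independent spherical
Gaussians, so given $z_i$ the matrix $OW$ has the same law as $W$. The rows
$w_1,\dots,w_n$ of $OW$ are therefore independent $N(0,\Sigma_i)$ vectors,
independent of $z_i$ and orthogonal to $v_i$.

The system $X\theta=z_i$ is equivalent to $OX\theta=Oz_i$, which reads
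\[
 (\sqrt{\lambda_iZ}\,v_i+w_1)^T\theta=\sqrt Z,\qquad w_k^T\theta=0\quad(k\ge2).
\]
Let $Q$ be the orthogonal projection onto $\{w_2,\dots,w_n\}^\perp$. Since
$Qv_i=v_i$, the vector $u:=Qw_1$ is orthogonal to $v_i$, and Lemma \ref{lem:one}
gives Equ.~\ref{equ:formula}.

Given $Q$, we have $u\sim N(0,\Gamma)$ with $\Gamma:=Q\Sigma_iQ$. Projections do not
increase the operator norm or the Frobenius norm, so $\norm\Gamma_2\le\lambda_1$ and
$\tr(\Sigma\Gamma)\le\norm\Sigma_F\norm\Gamma_F\le\tr(\Sigma^2)$. Finally,
$\tr(\Gamma)=d-\lambda_i-\tr(\Sigma_i(I-Q))$, and the last trace lies in
$[0,(n-1)\lambda_1]$ because $I-Q$ is a projection of rank $n-1$.
\end{proof}

\begin{proposition}\label{prop:moments}
If $\delta:=(n+4)\lambda_1/d<1$, then
\[
 a\ge\frac q{1+\delta},\qquad 0<b\le\frac{(1+2/n)\,s+\nu}{(1-\delta)^2}.
\]
\end{proposition}
\begin{proof}
\emph{One direction.} Fix $0\le i\le d$, take $Z,u,\Gamma$ from Lemma
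\ref{lem:rotate}, and put $D:=\lambda_iZ+\norm u^2$. We have $\E Z=n$ and
$\E{Z^2}=n(n+2)$. Hence $\E{ZD}\le n(n+2)\lambda_i+nd\le nd(1+\delta)$. By
Equ.~\ref{equ:formula} and Cauchy--Schwarz,
\begin{equation}\label{equ:first}
 \E{\sqrt{\lambda_i}\,v_i^Th_i}=\lambda_i\,\E{\frac ZD}
 \ge\lambda_i\,\frac{\E Z^2}{\E{ZD}}\ge\frac{n\lambda_i}{d(1+\delta)}.
\end{equation}
Next, $v_i^T\Sigma u=\lambda_iv_i^Tu=0$ and $D\ge\norm u^2$. Apply Lemma
\ref{lem:laplace} conditionally on $(Z,\Gamma)$, with $\kappa=\lambda_i^2Z^2$,
$B=Z\Sigma$, $L=\lambda_1$ and $T=d-n\lambda_1$. By Equ.~\ref{equ:gamma}, this gives
\begin{equation}\label{equ:second}
 \E{h_i^T\Sigma h_i}\le\E{\frac{\lambda_i^2Z^2+Z\,u^T\Sigma u}{\norm u^4}}
 \le\frac{n(n+2)\lambda_i^2+n\tr(\Sigma^2)}{d^2(1-\delta)^2}.
\end{equation}

\emph{Summing over directions.} The samples are independent, so
$\E{\vec\eps\mid X}=0$ and $\E{\vec\eps\,\vec\eps^{\,T}\mid X}=\Lambda$. Also,
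$\E{\tr(\Sigma X^\dagger(X^\dagger)^T)}=\E{h_0^T\Sigma h_0}$, which is finite by
Equ.~\ref{equ:second}. The definition of $\sigma^2$ now gives
\[
 a=\beta^T\E{\Pi_X}\Sigma\beta,\qquad
 b=\beta^T\E{\Pi_X\Sigma\Pi_X}\beta+\sigma^2\,\E{h_0^T\Sigma h_0}.
\]
If $J$ is a diagonal matrix of signs, then $XJ$ has the same law as $X$,
$\Pi_{XJ}=J\Pi_XJ$, and $J\Sigma J=\Sigma$. So $\E{\Pi_X}$ and
$\E{\Pi_X\Sigma\Pi_X}$ commute with every such $J$, and are therefore diagonal. Put
$p_i:=\lambda_i(\beta^Tv_i)^2$ for $i\ge1$, and $p_0:=\sigma^2$. Since
$\Pi_Xv_i=\sqrt{\lambda_i}\,h_i$, we obtain
\begin{equation}\label{equ:sum}
 a=\sum_{i=0}^dp_i\,\E{\sqrt{\lambda_i}\,v_i^Th_i},\qquad
 b=\sum_{i=0}^dp_i\,\E{h_i^T\Sigma h_i}>0 .
\end{equation}
Insert Equs.~\ref{equ:first} and \ref{equ:second}, and use
$\sum_ip_i=1+\sigma^2$, $\sum_ip_i\lambda_i=\beta^T\Sigma^2\beta$ and
$\sum_ip_i\lambda_i^2=\beta^T\Sigma^3\beta$.
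\end{proof}

\subsection{Main Results}
In both proofs $n\ge4$, so $\delta=(1+4/n)\rho\le2\rho$.

\begin{proof}[Proof of Theorem \ref{thm:add}]
Since $s\le\rho q$, we have $(1+2/n)s\le\delta q$. Prop.~\ref{prop:moments} gives
\[
 (1-\delta)^2(a-b)\ge\frac{(1-\delta)^2}{1+\delta}\,q-\delta q-\nu
 =\frac{1-3\delta}{1+\delta}\,q-\nu .
\]
As $\delta\le\frac1{16}$, we have
$\frac{1+\delta}{1-3\delta}\le1+5\delta\le1+10\rho$. The hypothesis gives
$q>(1+10\rho)\nu$, so $a>b$. Both claims follow from Equ.~\ref{equ:quad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mult}]
Here $\delta\le\frac14$, $1+2/n\le\frac32$, $s+\nu\le Kq^2$ and $Kq\le\frac1{10}$.
Prop.~\ref{prop:moments} gives
\[
 a\ge\frac45\,q,\qquad b\le\frac83\,Kq^2\le\frac4{15}\,q .
\]
Thus $c_{opt}=a/b\ge3$ and $G(\theta_{MN})=1-2a+b\le1$. By Equ.~\ref{equ:quad},
\[
 G(\theta_{MN})-G(c_{opt}\theta_{MN})=\frac{(a-b)^2}b
 \ge\frac{(8q/15)^2}{8Kq^2/3}=\frac8{75K}\ge\frac{G(\theta_{MN})}{10K}.
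\]
In the last clause, $\nu\to0$ while $q>0$ is fixed. So Assumption \ref{ass:mult}
holds with $C_{noise}=C_1/2$ for all large $n$, and the first part applies with
$K=3C_1/2$.
\end{proof}

\subsection{Miscellaneous}
The proofs of both theorems are complete. The following example explains our choice
between the wordings in \citet{freeman}. It shows that we can delete neither the
factor $1+10\rho$ in Theorem \ref{thm:add} nor the factor $1+\sigma^2$ in the last
clause of Theorem \ref{thm:mult}.

\begin{proposition}\label{prop:example}
Fix $0<q<\frac1{216}$. There is a sequence of problems with this value of $q$, and
with $d/n\to\infty$, $\lambda_d\to1$, $\rho=q$ and $r(n)=o(1/n)$, such that for all
large $n$:
\begin{enumerate}
\item Assumption \ref{ass:mult} holds with $C_1=1$ and $C_{noise}=1/q$,
\item $q>(1+\sigma_{max}^2)\,n\,r(n)$,
\item $c_{opt}<1$.
\end{enumerate}
\end{proposition}
\begin{proof}
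Choose $\tau$ with $\frac q{1+q}<\tau<\frac q{1+q^2}$. For $n>1/q$, take
\[
 d=n^2,\qquad \lambda_1=qn,\qquad
 \lambda_2=\dots=\lambda_d=\ell:=\frac{d-qn}{d-1},\qquad
 \beta=\frac{v_1}{\sqrt{\lambda_1}} .
\]
Let the noise be $\pm\sqrt{\tau n}$ with a fair sign independent of the covariates,
so that $\sigma^2=\sigma_{max}^2=\tau n$. Then $\ell\to1$, $\rho=q$, $s=q^2$ and
$n^2r(n)\to1+q^2$. Hence $\nu\to\tau(1+q^2)<q$, which proves the first two claims.

For $i=1$, the matrix $\Gamma$ in the proof of Lemma \ref{lem:rotate} is
$\ell(Q-v_1v_1^T)$, so $\norm u^2/\ell\sim\chi^2_{d-n}$. The law of large numbers and
bounded convergence give
\[
 a=\E{\frac{\lambda_1Z}{\lambda_1Z+\norm u^2}}\longrightarrow\frac q{1+q}.
\]
For $i=0$, the same lemma and Jensen's inequality give
$\E{\norm{h_0}^2}=\E{Z/\norm u^2}\ge n/d$. By Equ.~\ref{equ:sum},
$b\ge\sigma^2\ell\,n/d=\tau\ell\to\tau$. So $b>a$ for all large $n$.
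\end{proof}

\end{document}
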